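\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\title{Weak input-to-state stability: a short proof of Schmid's characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small \noindent
We give a short and self-contained proof of J.~Schmid's characterization of weak input-to-state stability for forward-complete dynamical systems with inputs. A single formula, built from the running minimum of the norm of a trajectory, leads directly from uniform global stability and the weak limit property to the decay estimate. It replaces both of the non-trivial implications of the original proof, and from these two assumptions it yields a smaller gain.
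\end{abstract}

\section{Introduction}

This paper is about weak input-to-state stability of abstract forward-complete systems $\mathfrak{S} = (X,\U,\phi)$ with inputs. Here $X$ is a normed space of states, $\U$ is a set of input functions, and $\phi(t,x_0,u)$ is the state reached at time $t$ from $x_0$ under the input $u$. The property consists of two requirements on all trajectories,
\begin{gather}
\sup_{t \ge 0} \norm{\phi(t,x_0,u)} \le \ul{\sigma}(\norm{x_0}) + \ul{\gamma}(\norm{u}_{\U}), \label{eq:UGS-intro} \\
\limsup_{t\to\infty} \norm{\phi(t,x_0,u)} \le \ol{\gamma}(\norm{u}_{\U}), \label{eq:AG-intro}
\end{gather}
with comparison functions $\ul{\sigma}, \ul{\gamma}, \ol{\gamma}$ independent of $x_0$ and $u$. The first is uniform global stability and the second is the weak asymptotic gain property. Putting the infimum in place of the upper limit in~\eqref{eq:AG-intro} gives the less demanding weak limit property.
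\smallskip

Characterizations of input-to-state stability by such properties go back to Sontag and Wang~\cite{SoWa96}, who treated ordinary differential equations. In infinite dimensions they are due to Mironchenko and Wirth~\cite{MiWi18} for the uniform and the strong notion, to Schmid~\cite{Sc18} for the weak notion, and to Wakaiki~\cite{Wa21} for a semi-uniform notion. Schmid's theorem (Theorem~3.1 of~\cite{Sc18}) says that, for uniformly globally stable systems, the weak limit property can replace~\eqref{eq:AG-intro}, and that weak input-to-state stability is equivalent to an estimate
\begin{align} \label{eq:beta-intro}
\norm{\phi(t,x_0,u)} \le \beta(x_0,u,t) + \gamma(\norm{u}_{\U})
\end{align}
in which $\beta$ is bounded by a comparison function of $\norm{x_0}$ and, for $x_0 \ne 0$, decreases continuously and strictly to $0$ in $t$.
\smallskip

The proof in~\cite{Sc18}, which is the only proof of the whole theorem known to us, has two stages. The first derives the asymptotic gain property from the limit property by an $\eps$-$\delta$ argument. The second, much longer, constructs $\beta$. It distinguishes two cases, introduces the last times at which a trajectory exceeds a sequence of levels, shows that these times are finite, strictly increasing and divergent, and interpolates the resulting step function. The same two stages occur in the uniform and semi-uniform settings (Theorem~5 of~\cite{MiWi18}, Theorem~3.9 of~\cite{Wa21}).
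\smallskip

Here we show that Schmid's theorem can be proved in one step. Let $m(t)$ be the smallest norm that the trajectory has had up to time $t$. Restarting the system where this minimum is attained gives
\begin{align*}
\norm{\phi(t,x_0,u)} \le \ul{\sigma}(m(t)) + \ul{\gamma}(\norm{u}_{\U}).
\end{align*}
The right-hand side is already continuous and non-increasing in $t$, and the weak limit property is exactly a bound on the limit of $m$. To obtain~\eqref{eq:beta-intro}, we only have to split $\ul{\sigma}(m(t))$ into its limit, which goes into $\gamma$, and the remainder, which goes into $\beta$. The asymptotic gain property then comes out as a consequence. No attraction times, levels, cases or interpolation are needed.
\smallskip

Several ingredients are borrowed. Restarting a trajectory at a time when it is small is the standard way of passing from limit to asymptotic gain properties, and it is used in~\cite{MiWi18}, \cite{Sc18}, \cite{Wa21}. Taking monotone envelopes, adding a decaying term to obtain strict monotonicity, and averaging to obtain continuity are familiar devices for comparison functions (see~\cite{Ke14} for a survey of that subject). Our contribution is the observation that restarting at the running minimum produces the function $\beta$ itself.
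\smallskip

The paper is arranged as follows. Section~\ref{sect:2} collects the definitions. Section~\ref{sect:3} contains the theorem and its complete proof, which uses no outside result. Section~\ref{sect:4} adds two complements on which that proof does not depend: we compare our gain with the gains found in~\cite{Sc18}, and we remove the assumption that trajectories are continuous. The counterexamples of~\cite{Sc18} are independent of the theorem and are not revisited.
\smallskip

Throughout, $\R^+_0 := [0,\infty)$. We write $\mathcal{K}$ for the set of continuous, strictly increasing functions $\R^+_0 \to \R^+_0$ that vanish at $0$, and $\mathcal{L}$ for the set of continuous, strictly decreasing functions $\R^+_0 \to \R^+_0$ that tend to $0$ at infinity.

\section{Setting and definitions} \label{sect:2}

\subsection{Systems with inputs}

We use the class of systems from~\cite{Sc18}, which in turn follows~\cite{MiWi18}.

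\begin{df} \label{df:system}
Let $(X,\norm{\cdot})$ be a normed space, let $\U$ be a non-empty subset of a normed space of functions on $\R^+_0$, with norm $\norm{\cdot}_{\U}$, and let $\phi: \R^+_0 \times X \times \U \to X$. We call $\mathfrak{S} = (X,\U,\phi)$ a \emph{(forward-complete) dynamical system with inputs} if the following holds for all $x_0 \in X$, $u,v \in \U$ and $s,t \in \R^+_0$:
\begin{itemize}
\item[(S1)] $u(\cdot+s) \in \U$ and $\norm{u(\cdot+s)}_{\U} \le \norm{u}_{\U}$
\item[(S2)] the function equal to $u$ on $[0,s)$ and to $v(\cdot-s)$ on $[s,\infty)$ lies in $\U$
\item[(S3)] $\phi(0,x_0,u) = x_0$ and $\phi(t+s,x_0,u) = \phi(t,\phi(s,x_0,u),u(\cdot+s))$
\item[(S4)] the trajectory $\phi(\cdot,x_0,u)$ is continuous
\item[(S5)] if $u$ and $v$ agree on $[0,s]$, then so do $\phi(\cdot,x_0,u)$ and $\phi(\cdot,x_0,v)$.
\end{itemize}
\end{df}

\subsection{Stability and attractivity concepts}

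One stability property and two attractivity properties enter the theorem.

\begin{df}
A dynamical system $\mathfrak{S} = (X,\U,\phi)$ with inputs
\begin{itemize}
\item[(i)] is \emph{uniformly globally stable} if, for some $\ul{\sigma}, \ul{\gamma} \in \mathcal{K}$,
\begin{align} \label{eq:UGS}
\norm{\phi(t,x_0,u)} \le \ul{\sigma}(\norm{x_0}) + \ul{\gamma}(\norm{u}_{\U})
\qquad (t \in \R^+_0,\ x_0 \in X,\ u \in \U)
\end{align}
\item[(ii)] has the \emph{weak asymptotic gain property} if, for some $\ol{\gamma} \in \mathcal{K} \cup \{0\}$,
\begin{align} \label{eq:AG}
\limsup_{t\to\infty} \norm{\phi(t,x_0,u)} \le \ol{\gamma}(\norm{u}_{\U})
\qquad (x_0 \in X,\ u \in \U)
\end{align}
\item[(iii)] has the \emph{weak limit property} if, for some $\ol{\gamma} \in \mathcal{K}$,
\begin{align} \label{eq:LIM}
\inf_{t \ge 0} \norm{\phi(t,x_0,u)} \le \ol{\gamma}(\norm{u}_{\U})
\qquad (x_0 \in X,\ u \in \U).
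\end{align}
\end{itemize}
\end{df}

In~\cite{Sc18} the last two properties are written with quantifiers: for all $\eps > 0$, $x_0$ and $u$ there is to be a time $\tau$ such that $\eps + \ol{\gamma}(\norm{u}_{\U})$ bounds the supremum of $\norm{\phi(\cdot,x_0,u)}$ over $[\tau,\infty)$ or, respectively, its infimum over $[0,\tau]$. By the definitions of upper limit and infimum, these are the conditions~\eqref{eq:AG} and~\eqref{eq:LIM} with the same $\ol{\gamma}$ (compare Remark~5 of~\cite{MiWi18}).

\subsection{Weak input-to-state stability}

\begin{df} \label{df:wISS}
A dynamical system with inputs is \emph{weakly input-to-state stable} if it is uniformly globally stable and has the weak asymptotic gain property.
\end{df}

\section{Characterization of weak input-to-state stability} \label{sect:3}

The following is Theorem~3.1 of~\cite{Sc18}, supplemented by the formula~\eqref{eq:gains}. That (i) and (ii) are equivalent had been noted before in Remark~5 of~\cite{MiWi18}.

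\begin{thm} \label{thm:main}
For a dynamical system $\mathfrak{S} = (X,\U,\phi)$ with inputs, weak input-to-state stability and the following three conditions are all equivalent.
\begin{itemize}
\item[(i)] Uniform global stability and the weak limit property hold.
\item[(ii)] Uniform global stability and the weak asymptotic gain property hold.
\item[(iii)] There are $\sigma, \gamma \in \mathcal{K}$ and a map $\beta: X \times \U \times \R^+_0 \to \R^+_0$ such that $\beta(x_0,u,\cdot) \in \mathcal{L}$ whenever $x_0 \ne 0$ and such that, for all $x_0 \in X$, $u \in \U$ and $t \in \R^+_0$,
\begin{gather}
\norm{\phi(t,x_0,u)} \le \beta(x_0,u,t) + \gamma(\norm{u}_{\U}), \label{eq:decay} \\
\beta(x_0,u,t) \le \sigma(\norm{x_0}). \label{eq:bound}
\end{gather}
\end{itemize}
Moreover, if~\eqref{eq:UGS} and~\eqref{eq:LIM} hold with $\ul{\sigma}, \ul{\gamma}, \ol{\gamma} \in \mathcal{K}$, then (iii) holds with
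\begin{align} \label{eq:gains}
\sigma := 2 \ul{\sigma}
\qquad \text{and} \qquad
\gamma := \ul{\sigma} \circ \ol{\gamma} + \ul{\gamma}.
\end{align}
\end{thm}

\begin{proof}
We start with the implication from (i) to (iii). Assume~\eqref{eq:UGS} and~\eqref{eq:LIM}, and define $\sigma, \gamma \in \mathcal{K}$ by~\eqref{eq:gains}. Fix $(x_0,u) \in X \times \U$, abbreviate $x(t) := \phi(t,x_0,u)$, and put
\begin{align*}
m(t) := \min_{0 \le s \le t} \norm{x(s)}
\qquad \text{and} \qquad
m_{\infty} := \inf_{s \ge 0} \norm{x(s)}.
\end{align*}
The function $m$ is non-increasing, starts at $\norm{x_0}$ and tends to $m_{\infty}$. It is continuous because $x$ is continuous and
\begin{align*}
0 \le m(a) - m(b) \le \max_{a \le s \le b} \norm{x(a) - x(s)} \qquad (0 \le a \le b).
\end{align*}
(If $m(b) < m(a)$, then $m(b) = \norm{x(s)}$ for some $s \in [a,b]$, while $m(a) \le \norm{x(a)}$.) Hence
\begin{align} \label{eq:beta}
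\beta(x_0,u,t) := \ul{\sigma}(m(t)) - \ul{\sigma}(m_{\infty}) + \e^{-t} \, \ul{\sigma}(\norm{x_0})
\end{align}
is non-negative, satisfies~\eqref{eq:bound}, is continuous in $t$ and tends to $0$ as $t \to \infty$. For $x_0 \ne 0$ the last summand makes it strictly decreasing, so that $\beta(x_0,u,\cdot) \in \mathcal{L}$.

Given $t \ge 0$, choose $s \in [0,t]$ with $\norm{x(s)} = m(t)$. By (S3), \eqref{eq:UGS} and (S1),
\begin{align}
\norm{x(t)} = \norm{\phi(t-s,x(s),u(\cdot+s))}
&\le \ul{\sigma}(m(t)) + \ul{\gamma}(\norm{u}_{\U}) \label{eq:restart} \\
&\le \beta(x_0,u,t) + \ul{\sigma}(m_{\infty}) + \ul{\gamma}(\norm{u}_{\U}). \notag
\end{align}
Since $m_{\infty} \le \ol{\gamma}(\norm{u}_{\U})$ by~\eqref{eq:LIM}, this proves~\eqref{eq:decay}.
\smallskip

The other implications are immediate. Under (iii), the estimates~\eqref{eq:decay} and~\eqref{eq:bound} give uniform global stability, and letting $t \to \infty$ in~\eqref{eq:decay} gives~\eqref{eq:AG} with $\ol{\gamma} = \gamma$ (note that $\beta(0,u,\cdot) = 0$ by~\eqref{eq:bound}). So (iii) implies (ii). Next, (ii) implies (i) because an infimum never exceeds the upper limit, and a gain $\ol{\gamma} = 0$ may be replaced by any element of $\mathcal{K}$. Finally, (ii) is weak input-to-state stability by Definition~\ref{df:wISS}.
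\end{proof}

\section{Some complements} \label{sect:4}

\subsection{The size of the gain}

The theorem in~\cite{Sc18} does not specify $\sigma$ and $\gamma$, but its proof does. Starting from (i), that proof yields $\sigma = 2\ul{\sigma}$ and $\gamma = \ul{\sigma} \circ (2\ol{\gamma}) + \ul{\gamma}$, so the gain in~\eqref{eq:gains} is strictly smaller at every positive argument. Starting from (ii), it yields $\gamma = \max\{\ul{\gamma},\ol{\gamma}\}$. This information can be recovered as well, by means of the usual tail supremum. Unlike the running minimum, the tail supremum is of use only once the asymptotic gain property is known.

\begin{prop}
If a dynamical system with inputs satisfies~\eqref{eq:UGS} and~\eqref{eq:AG} with $\ul{\sigma}, \ul{\gamma} \in \mathcal{K}$ and $\ol{\gamma} \in \mathcal{K} \cup \{0\}$, then condition~(iii) of Theorem~\ref{thm:main} holds with $\sigma := 2\ul{\sigma}$ and $\gamma := \max\{\ul{\gamma},\ol{\gamma}\}$.
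\end{prop}

\begin{proof}
Fix $(x_0,u)$ and set $x(t) := \phi(t,x_0,u)$, $c := \gamma(\norm{u}_{\U})$ and $M(t) := \sup_{s \ge t} \norm{x(s)}$. The function $M$ is non-increasing, it is at most $\ul{\sigma}(\norm{x_0}) + c$ by~\eqref{eq:UGS}, and its limit is at most $c$ by~\eqref{eq:AG}. It is continuous because $0 \le M(a) - M(b) \le \max_{a \le s \le b} \norm{x(s) - x(b)}$ for $a \le b$. As $\norm{x(t)} \le M(t)$, the function
\begin{align*}
\beta(x_0,u,t) := \max\{ M(t) - c, 0 \} + \e^{-t} \, \ul{\sigma}(\norm{x_0})
\end{align*}
has all the properties required in (iii).
\end{proof}

\subsection{Discontinuous trajectories}

The proof of Theorem~\ref{thm:main} uses neither (S2) nor (S5). It uses (S4) only to know that the running minimum is attained and continuous, and one averaging makes this unnecessary.

\begin{prop}
Theorem~\ref{thm:main}, including~\eqref{eq:gains}, remains valid if only (S1) and (S3) are required in Definition~\ref{df:system}.
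\end{prop}

\begin{proof}
Only the implication from (i) to (iii) is affected. Keep $x$ and $m_{\infty}$ as before, and set $m(t) := \inf_{0 \le s \le t} \norm{x(s)}$ for $t \ge 0$ and $m(t) := \norm{x_0}$ for $t < 0$. By (S3), \eqref{eq:UGS} and (S1) we have $\norm{x(t)} \le \ul{\sigma}(\norm{x(s)}) + \ul{\gamma}(\norm{u}_{\U})$ for every $s \in [0,t]$. Since $\ul{\sigma}$ is continuous and increasing, taking the infimum over $s$ shows that~\eqref{eq:restart} still holds. Since $m$ is bounded and non-increasing, the average
\begin{align*}
\widetilde{m}(t) := \int_{t-1}^{t} m(s) \d s \qquad (t \in \R^+_0)
\end{align*}
is Lipschitz continuous and non-increasing, and $m(t) \le \widetilde{m}(t) \le m(t-1) \le \norm{x_0}$. In particular, $\widetilde{m}$ tends to $m_{\infty}$, and~\eqref{eq:restart} holds with $\widetilde{m}$ in place of $m$. Defining $\beta$ by~\eqref{eq:beta} with $\widetilde{m}$ in place of $m$, we obtain (iii) exactly as before.
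\end{proof}

\begin{small}
\begin{thebibliography}{9}

\bibitem{Ke14} C.~M.~Kellett: A compendium of comparison function results. Math. Control Signals Systems \textbf{26} (2014), 339--374.

\bibitem{MiWi18} A.~Mironchenko, F.~Wirth: Characterizations of input-to-state stability for infinite-dimensional systems. IEEE Trans. Automat. Control \textbf{63} (2018), 1692--1707. Numbering as in arXiv:1701.08952.

\bibitem{Sc18} J.~Schmid: Weak input-to-state stability: characterizations and counterexamples. arXiv:1807.08950 (2018). A journal version appeared in Math. Control Signals Systems \textbf{31} (2019). Our numbering and comparisons refer to the arXiv text.

\bibitem{SoWa96} E.~D.~Sontag, Y.~Wang: New characterizations of input-to-state stability. IEEE Trans. Automat. Control \textbf{41} (1996), 1283--1294.

\bibitem{Wa21} M.~Wakaiki: Semi-uniform input-to-state stability of infinite-dimensional systems. arXiv:2106.10933 (2021).

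\end{thebibliography}
\end{small}

\end{document}
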